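# Utilitarian Algorithm Configuration with Infinitely Many Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Utilitarian algorithm configuration tunes an algorithm's parameters to maximize the expected utility of its runtime. On infinite parameter spaces, the procedure COUP returns a configuration within $\epsilon$ of the top $\gamma$-fraction. It tries independently sampled configurations, so its cost grows like $1/\gamma$. We ask what the same guarantee costs when parameters interact only $k$ at a time. We introduce REFIT (REcombine and FIT), which needs $\log^{k+1+o(1)}(1/\gamma)/\epsilon^2$ runs. The number of parameters does not enter this bound and may be infinite, in which case the utility landscape itself cannot be learned. We prove that no adaptive procedure improves the exponent $k+1$. If the interaction model is accurate only to within $\zeta\le\epsilon$, the optimal number of runs is $\gamma^{-\Theta((\zeta/\epsilon)^{2/k})}$, up to factors polynomial in $\log(1/\gamma)$ and $1/\epsilon$. Our main tool needs no assumption on the landscape: a random family of configurations with only $\log^{1+o(1)}(1/\gamma)$ degrees of freedom is likely to meet any given set of probability $\gamma$.

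## 1 Introduction

*Algorithm configuration* searches for parameter settings under which an algorithm does well on a distribution of inputs. In its utilitarian form, a setting is scored by the expected value of a bounded, decreasing function of runtime. Graham and Leyton-Brown (2025) extended this approach to infinite parameter spaces with COUP, which returns a configuration whose utility is within $\epsilon$ of the top $\gamma$-fraction of a sampling distribution. However, COUP never looks inside a configuration. Running one configuration teaches it nothing about another, and it must sample at least about $1/\gamma$ of them. This limits the quality it can reach. If forty binary parameters each have a better value, then getting them all right means $\gamma=2^{-40}$.

In this paper we determine the cost of COUP's guarantee when expected utility is a sum of terms that each involve at most $k$ parameters. We do not assume that few terms are present or that few parameters matter. With $d$ discrete parameters, the optimal number of runs is

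$$\frac{\ell^{\,k+1+o(1)}}{\epsilon^2},\qquad \ell=\min\{d,\ \ln(1/\gamma)\}.$$

Thus $\ln(1/\gamma)$ takes over the role of the dimension. The result holds for $d=\infty$, and so it also covers utilities that are polynomials in any number of continuous parameters.

Section 2 reviews earlier work. Section 3 treats a small number of parameters, where we show that a simple procedure, FIT, is optimal up to a constant factor. Section 4 reduces the general problem to that case and presents REFIT. Section 5 determines how the cost grows when the model is only approximate, and Section 6 concludes.

## 2 Background

A utility function can be read as the probability that a run finishes before an uncertain deadline (Graham et al., 2023a). Utilitarian Procrastination (Graham et al., 2023b) optimizes such a function over a finite set of configurations. COUP does so over a growing random sample, which makes it a procedure for infinite-armed bandits. Without further structure that problem requires $\Omega(1/(\gamma\epsilon^2))$ samples (Aziz et al., 2018), and this is tight up to a logarithm (Gong and Sellke, 2023). A later version of COUP lets a learned model propose configurations (Graham et al., 2026). The model helps in experiments, but the guaranteed $\gamma$ still comes from the random proposals.

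There is reason to expect more from a model. Hutter et al. (2014) found that low-order effects explain much of the variation in solver performance. Hazan et al. (2018) tune hyperparameters by fitting sparse low-degree polynomials. Bounded polynomials of constant degree in $d$ bits can be learned in mean square from $O(\log d)$ samples (Eskenazis and Ivanisvili, 2022), and this dependence on $d$ is necessary (Eskenazis et al., 2023).

Closest to our problem, van Doornmalen et al. (2026) determine the cost of estimating a noisy degree-$k$ polynomial at every point of the cube, which grows like $d^{k+1}$. Estimation is sufficient for optimization, but need not be necessary. For example, adaptive methods optimize low-rank homogeneous polynomials on the ball at a cost that grows roughly like $d^k$ (Huang et al., 2021). We show that for general polynomials on the cube, merely finding a good point costs $d^{k+1}$. For $k=1$ this is classical (Dani et al., 2008).

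To remove the dependence on $d$, we must give up on learning the landscape. A natural idea is to search a random low-dimensional part of it. Random embeddings (Wang et al., 2016; Nayebi et al., 2019) do this, with guarantees that assume the objective depends on a few hidden directions. The embedding of Nayebi et al. *ties* parameters together in random groups. In coding theory, Amireddy et al. (2024) use hypercontractivity and a second-moment argument to show that tying approximately preserves the density of any subset of the cube. Their number of groups is polynomial in the inverse of the additive error. Following their method but controlling relative error, we show that $O(\log^2(1/\gamma))$ groups suffice for a set of density $\gamma$.

Tying cannot do better. Suppose the good configurations are those with $\log_2(1/\gamma)$ particular bits set to zero. They are all lost if two of these bits are forced to disagree, and avoiding this birthday collision takes quadratically many groups. Fitting a model after tying therefore gives the exponent $2k+1$. To reach $k+1$ we also *recombine*: we draw a few random parents and let each block of parameters be inherited from any one of them. Genetic configurators use similar operations heuristically (Ansótegui et al., 2009).

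## 3 The Case of Few Parameters: FIT

Fix integers $s\ge2$ and $k\ge1$. A configuration is a string of $d$ *digits*, $a\in\mathcal A=\mathbb Z_s^d$, where $d$ is finite or countably infinite. The sampling distribution is uniform. A categorical parameter whose probabilities are multiples of $1/s$ uses one digit. A uniform parameter in $[0,1]$ uses the digits of its base-$s$ expansion.

The utility function $u$ takes values in $[0,1]$, is nonincreasing, tends to zero, and is positive at some positive time. A run of $a$ at captime $\kappa$ draws an independent runtime $T$ from $a$'s runtime distribution. It costs $\min(T,\kappa)$ and reveals $T$ if $T\le\kappa$. Let $U_a=\mathbb E[u(T)]$, assumed measurable in $a$. Following COUP, let $OPT^\gamma=\sup\{\mu:\Pr_a(U_a\le\mu)\le1-\gamma\}$, so that $\Pr_a(U_a\ge OPT^\gamma)\ge\gamma$. Throughout, $\epsilon,\gamma,\delta\in(0,1)$.

**Definition 1** (optimality). A configuration $a$ is *$\epsilon$-optimal* if $U_a\ge\sup_{a'}U_{a'}-\epsilon$. It is *$(\epsilon,\gamma)$-optimal* if $U_a\ge OPT^\gamma-\epsilon$.

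**Definition 2** (order). A function on a product space has *order $k$* if it is a finite sum of functions of at most $k$ coordinates each, or a pointwise limit of such sums. We say $U$ is *within $\zeta$ of order $k$* if $\sup_a|U_a-P(a)|\le\zeta$ for some $P$ of order $k$.

A polynomial of total degree $k$ in continuous parameters has order $k$, since each parameter is linear in its digits. Unspecified constants depend only on $s$ and $k$, and in lower bounds also on $u$.

**Definition 3** (grid). A *$(B,q)$-grid* is a map $G:[q]^B\to\mathcal A$ such that each digit of $G(y)$ depends on at most one coordinate of $y$. The *density* of $A\subseteq\mathcal A$ in $G$ is the fraction of $y$ with $G(y)\in A$.

If $P$ has order $k$, then so does $P\circ G$. The order-$k$ functions on $[q]^B$ form a linear space with dimension and reproducing kernel

$$D=\sum_{i\le k}\binom Bi(q-1)^i\le(Bq)^k,\qquad K(y,y')=\sum_{I\subseteq[B],\,|I|\le k}\ \prod_{j\in I}\big(q\mathbf 1[y_j=y_j']-1\big).$$

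We choose captimes using the deadline reading of $u$. Let $u^{-1}(x)=\inf\{t:u(t)\le x\}$. An *$\eta$-probe* of $a$ draws $\omega$ uniformly from $[0,1]$, sets $x=\max(\omega,\eta)$, and runs $a$ at captime $u^{-1}(x)$. It returns 1 if the run finishes with $u(T)>x$, and 0 otherwise. Its mean is $\mathbb E[u(T)\mathbf 1\{u(T)>\eta\}]$, which lies in $[U_a-\eta,U_a]$. Its expected cost is at most

$$c_u(\eta)=\int_0^{u^{-1}(\eta)}u(t)\,dt.$$

FIT applies the low-degree algorithm of Linial et al. (1993) to probes.

> **Algorithm 1** FIT
>
> 1. **Input:** $(B,q)$-grid $G$; number of candidates $N$; accuracy $\epsilon$.
> 2. Set $\eta\gets\epsilon/(16\sqrt D)$ and $m\gets\lceil1024D\epsilon^{-2}\ln(200N)\rceil$.
> 3. **For** $j=1,\dots,m$: draw $y^j\in[q]^B$ uniformly and let $X_j$ be an $\eta$-probe of $G(y^j)$.
> 4. Set $\widehat U(y)\gets\frac1m\sum_jK(y,y^j)X_j$. ▷ fitted model
> 5. Draw $N$ independent uniform candidates from $[q]^B$. ▷ no runs needed
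> 6. **Return** $G(y)$ for the candidate $y$ with largest $\widehat U(y)$.

Call an execution *clean* if $|\widehat U(y)-U_{G(y)}|\le\epsilon/4$ for every candidate $y$.

**Lemma 1.** *If $U$ is within $\eta$ of order $k$, then an execution of FIT is clean with probability at least $0.99$.*

Proofs appear in the appendices. When $d$ is finite, the identity map is a $(d,s)$-grid, so FIT can search the whole space. Although FIT chooses all its runs in advance, adaptivity can improve on it by only a constant factor in the worst case.

**Theorem 1.** *Let $d$ be finite.*

*(a) If $U$ has order $k$, then FIT on the identity grid with $N=4s^d$ returns an $\epsilon$-optimal configuration with probability at least $0.97$, using $O(d^{k+1}/\epsilon^2)$ runs.*

*(b) There are constants $d_0$ and $\epsilon_0>0$ such that the following holds for $d\ge d_0$ and $\epsilon\le\epsilon_0$. Suppose a procedure returns an $\epsilon$-optimal configuration with probability at least $2/3$ on every problem of order $k$. Then on some such problem its expected number of runs and its expected total time are both $\Omega(d^{k+1}/\epsilon^2)$.*

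The difficulty in part (b) is that a procedure can concentrate its runs near a partly discovered optimum, where the signal is strong. To prevent this, we hide a planted optimum beneath a larger random polynomial. A known quadratic penalty then confines the good configurations to the neighborhood of a small error-correcting code. The code is small enough that the planted point still wins there. It also has enough independence that whatever a procedure has learned is relevant to very few codewords.

## 4 The Case of Many Parameters: REFIT

Now let $d$ be arbitrary and put $L=\max\{11,\ln(1/\gamma)\}$. We will build a small random grid that meets the top $\gamma$-fraction of configurations. The construction makes no runs and uses no assumption on $U$.

For a set $S$ of coordinates, write $f_S(x)=\mathbb E[f\mid x_S]$. Call $S$ *$p$-random* if it contains each coordinate independently with probability $p$. Our first lemma says that fixing a small random set of coordinates changes the density of a set only mildly. It is a form of hypercontractivity for erasures (compare Nair and Wang, 2016), which we prove directly.

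**Lemma 2.** *Let $r\ge2$ be an integer, $0\le\theta\le1$ and $0\le p\le\theta/(4r^3s^r)$. If $f:\mathbb Z_s^d\to[0,1]$ and $S$ is $p$-random, then $\mathbb E_{S,x}[f_S(x)^r]\le(\mathbb Ef)^{r-\theta}$.*

**Tying.** Independently give each digit $i$ a uniform group $h(i)\in[n]$ and a uniform offset $z_i\in\mathbb Z_s$. For $w\in\mathbb Z_s^n$, define $\mathrm{tie}(w)_i=z_i+w_{h(i)}$. When $d=\infty$, these choices can be generated as digits are read.

**Lemma 3.** *There is a constant $C_s\ge1$ such that the following holds with $n=\lceil C_sL^2\rceil$. If $A\subseteq\mathcal A$ has probability $\alpha\ge e^{-L}$, then with probability at least $0.98$ the set $\mathrm{tie}^{-1}(A)$ contains at least an $\alpha/2$ fraction of $\mathbb Z_s^n$.*

**Recombining.** With this $n$, set

$$r=\lceil\sqrt{\ln L}\rceil,\qquad p=\frac1{8r^3s^rL},\qquad B=\Big\lceil\frac{\ln(100n)}p\Big\rceil,$$

$$\tau=\frac L{2rB},\qquad q=\big\lceil2\tau^{-2}(600B)^{2/r}\ln(200B)\big\rceil.$$

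For $j=1,\dots,B$, let the block $S_j$ be a $p$-random subset of the coordinates in $[n]$ that lie in no earlier block. Draw $q$ independent uniform *parents* from $\mathbb Z_s^n$. For $y\in[q]^B$, let $\mathrm{child}(y)$ agree with parent $y_j$ on $S_j$, and be zero outside all blocks.

**Lemma 4.** *If $A'$ contains a fraction $\alpha\ge e^{-L}/2$ of $\mathbb Z_s^n$, then with probability at least $0.94$, we have $\mathrm{child}(y)\in A'$ for at least an $\alpha e^{-L/r}/2$ fraction of $y$.*

The proof assembles a child block by block, favoring parents that keep the conditional density of $A'$ high. Every block must succeed, which is why Lemma 2 controls high moments.

The *recombined grid* is $G(y)=\mathrm{tie}(\mathrm{child}(y))$.

**Theorem 2.** *The recombined grid is a $(B,q)$-grid with $Bq\le Le^{O(\sqrt{\ln L})}$. For every $A\subseteq\mathcal A$ of probability at least $\gamma$, with probability at least $0.92$ the density of $A$ in $G$ is at least $\frac14e^{-L(1+1/r)}$.*

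The exponent of $L$ in the size bound is optimal. To meet a set that fixes $\lfloor\log_s(1/\gamma)\rfloor$ digits to unknown values, a grid needs $\Omega(1/\gamma)$ points. Hence $Bq\ge B\ln q\ge L-O(1)$.

> **Algorithm 2** REFIT
>
> 1. **Input:** accuracy $\epsilon$; quantile $\gamma$; failure probability $\delta$.
> 2. Set $J\gets\lceil\ln(2/\delta)\rceil$ and $N\gets\lceil16e^{L(1+1/r)}\rceil$.
> 3. **For** $i=1,\dots,J$: draw a fresh recombined grid $G$ and set $a_i\gets\mathrm{FIT}(G,N,\epsilon)$.
> 4. Give each $a_i$ a total of $\lceil32\epsilon^{-2}\ln(4J/\delta)\rceil$ fresh $(\epsilon/4)$-probes. ▷ compare finalists
> 5. **Return** the $a_i$ with largest average probe.

We can now state our main result.

**Theorem 3.** *If $U$ has order $k$, then REFIT returns an $(\epsilon,\gamma)$-optimal configuration with probability at least $1-\delta$. Whatever the value of $d$, it uses*

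$$O\!\left(\frac{\ln(2/\delta)}{\epsilon^2}\Big(L^{k+1}e^{O(\sqrt{\ln L})}+\ln\frac2\delta\Big)\right)$$

*runs, each of expected cost at most $c_u(\epsilon L^{-k/2-o(1)})$. For $\delta=1/3$ and $\epsilon\le\epsilon_0$, the smallest worst-case expected number of runs of any procedure with this guarantee is $\ell^{k+1+o(1)}/\epsilon^2$, as $\ell=\min\{d,\ln(1/\gamma)\}\to\infty$.*

When $u$ is integrable, $c_u$ is bounded, and the same expression gives the optimal total time. This includes the uniform utility used to evaluate COUP. For the log-Laplace utility used there, $c_u(\eta)=O(\log(2/\eta))$, and the time bounds match up to a further factor $O(\log(1/\epsilon))$.

REFIT can be made anytime in the same sense as COUP, by calling it in phase $j$ with $(\epsilon_j,\gamma_j)$ and failure probability $6\delta/(\pi^2j^2)$. Each call to FIT evaluates its model on $\gamma^{-1-o(1)}$ candidates. The saving is therefore in runs of the target algorithm, which are replaced by arithmetic.

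## 5 The Case of Approximate Order

Real landscapes will not have order exactly $k$. Errors in a linear model can be amplified by the square root of its dimension, and avoiding this can be exponentially expensive (Du et al., 2020; Lattimore et al., 2020). In our setting we can describe the whole transition from logarithmic to polynomial dependence on $1/\gamma$.

**Theorem 4.** *There are constants $c,C>0$ such that the following hold for $0<\zeta\le\epsilon$, over problems within $\zeta$ of order $k$.*

*(a) For every $d$, a procedure given $\zeta$ returns an $(\epsilon,\gamma)$-optimal configuration with probability at least $0.9$, using*

$$O\big(L^{3k+1}\epsilon^{-2}\,\gamma^{-C(\zeta/\epsilon)^{2/k}}\big)$$

*runs.*

*(b) Let $\epsilon\le\epsilon_0$, $\gamma\le1/s$ and $d\ge\log_s(1/\gamma)$. Every procedure that always succeeds with probability at least $2/3$ needs, in the worst case, at least $\frac1{24}\gamma^{-c(\zeta/\epsilon)^{2/k}}-1$ expected runs.*

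So a model error that is a small enough constant fraction of $\epsilon$ still permits a polynomial improvement over $1/\gamma$. For fixed $\epsilon$, the cost remains polynomial in $L$ exactly when $\zeta/\epsilon=O((\ln L/L)^{k/2})$.

## 6 Conclusion

We have shown that when parameters interact $k$ at a time, $(\epsilon,\gamma)$-optimality costs about as much as global $\epsilon$-optimality with $\log(1/\gamma)$ parameters, and we have determined that cost. A factor $e^{O(\sqrt{\ln L})}$ remains between our upper and lower bounds.

Our results are theoretical, and the constants in REFIT are too large for direct use. Unlike COUP's guarantee, ours also rests on an assumption that the procedure does not test. Theorem 2 requires no such assumption, so it would be interesting to try other model-based configurators on recombined grids.

## A Deferred Proofs

**Lemma 1** (*FIT is clean with probability at least $0.99$*).

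*Proof.* Extend the constant function to a real orthonormal basis on $[q]$. Products of basis functions with at most $k$ nonconstant factors form an orthonormal basis $\{\chi\}$ of the order-$k$ functions, and $K(y,y')=\sum_\chi\chi(y)\chi(y')$. Hence, for $g$ of order $k$,

$$\mathbb E_{y'}[K(y,y')g(y')]=g(y),\qquad\mathbb E_{y'}[K(y,y')^2]=K(y,y)=D,\qquad|K|\le D.$$

Let $g=P\circ G$, where $P$ approximates $U$ to within $\eta$. Let $\mu(y)$ be the mean of a probe of $G(y)$, so $|\mu-g|\le2\eta$. For fixed $y$,

$$\begin{aligned}
|\mathbb E\widehat U(y)-U_{G(y)}|&\le\big|\mathbb E_{y'}[K(y,y')(\mu-g)(y')]\big|+\eta&&\text{(reproducing property)}\\
&\le2\eta\sqrt D+\eta&&\text{(Cauchy–Schwarz)}\\
&\le3\epsilon/16&&\text{(choice of $\eta$).}
\end{aligned}$$

The terms $K(y,y^j)X_j$ are independent, with magnitude and variance at most $D$. Bernstein's inequality gives

$$\Pr\big(|\widehat U(y)-\mathbb E\widehat U(y)|>\epsilon/16\big)\le2e^{-m\epsilon^2/(1024D)}\le\frac1{100N}.$$

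The candidates are independent of the probes, so a union bound finishes the proof. ∎

**Theorem 1(a)** (*the upper bound for few parameters*).

*Proof.* The candidates miss a given maximizer with probability at most $e^{-4}<0.02$. If they include it and the execution is clean, the output is $\epsilon/2$-optimal. Finally, $D=O(d^k)$ and $\ln N=O(d)$. ∎

**Lemma 2** (*moments under random restriction*).

*Proof.* We may assume $\mu=\mathbb Ef>0$. For finite $d$ we use induction. The case $d=0$ is $\mu^r\le\mu^{r-\theta}$.

Let $\mu_j=\mathbb E[f\mid x_1=j]$ and let $Z=\mu_j/\mu$ for uniform $j$. Then $0\le Z\le s$ and $\mathbb EZ=1$. If $1\in S$, apply the induction hypothesis to each of the $s$ restrictions. If $1\notin S$, first apply Minkowski's inequality to their average. With $\beta=\theta/r\le1/2$, this gives

$$\mu^{-(r-\theta)}\,\mathbb E[f_S^r]\le p\,\mathbb EZ^{r-\theta}+(1-p)\big(\mathbb EZ^{1-\beta}\big)^r.\tag{1}$$

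Let $V=\operatorname{Var}Z$. On $(0,s]$, the second derivative of $z^r$ is at most $r^2s^{r-2}$, and that of $z^{1-\beta}$ is at most $-\beta/(2s^2)$. Jensen's inequality and Taylor expansion at 1 give

$$\mathbb EZ^{r-\theta}\le\mathbb EZ^r\le1+\frac{r^2s^{r-2}}2V,\qquad\big(\mathbb EZ^{1-\beta}\big)^r\le\mathbb EZ^{1-\beta}\le1-\frac{\theta}{4rs^2}V.$$

Since $pr^2s^{r-2}/2\le\theta/(8rs^2)$ and $1-p\ge1/2$, the right side of (1) is at most 1.

For $d=\infty$, the functions $\mathbb E[f\mid x_1,\dots,x_j]$ converge to $f$ in $r$-norm. Conditional expectation contracts this norm, so the inequality passes to the limit. ∎

**Lemma 3** (*tying preserves density*).

*Proof.* Let $f=\mathbf 1_A$ and $X=\mathbb E_wf(\mathrm{tie}(w))$. Each $\mathrm{tie}(w)$ is uniform and independent of $h$, so $\mathbb EX=\alpha$.

Fix $w,w'$ and put $x=\mathrm{tie}(w)$. Then $\mathrm{tie}(w')=x+\xi$, where $\xi$ is independent of $x$. Its digits are independent draws from the empirical distribution $\nu$ of the entries of $w'-w$.

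Put $\rho=1-s\min_j\nu(j)$. Then $\nu$ is a mixture of the uniform distribution, with weight $1-\rho$, and some other distribution. So we may generate $\xi$ by choosing a $\rho$-random set $S$ and making $\xi$ uniform outside $S$. Therefore

$$\begin{aligned}
\mathbb E[f(x)f(x+\xi)]&=\mathbb E[f_S(x)f_S(x+\xi)]&&\text{(independence outside $S$)}\\
&\le\mathbb E[f_S(x)^2]&&\text{(Cauchy–Schwarz)}\\
&\le\alpha^{2-32s^2\rho}&&\text{(Lemma 2 with $r=2$).}
\end{aligned}$$

If $32s^2\rho>1$, the last line follows instead from $\mathbb Ef_S^2\le\alpha$.

Now average over uniform $w,w'$. With $Y=32s^2L\rho$, we obtain $\mathbb EX^2\le\alpha^2\mathbb Ee^Y$. Hoeffding's inequality gives $\Pr(\rho>t)\le se^{-2nt^2/s^2}$, and so

$$\frac{\operatorname{Var}X}{\alpha^2}\le\mathbb Ee^Y-1\le s\int_0^\infty\exp\Big(t-\frac{C_st^2}{512s^6}\Big)dt.$$

Choose $C_s$ to make this at most $1/200$. Chebyshev's inequality then gives $\Pr(X<\alpha/2)\le0.02$. ∎

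**Lemma 4** (*recombining nearly preserves density*).

*Proof.* We have $r\ge2$ and $\tau\le1/2$, so $(1-\tau)^B\ge e^{-2\tau B}=e^{-L/r}$.

For the analysis only, choose $y_1,\dots,y_B$ by the following random process. Let $M_j$ be the fraction of strings in $A'$ among those that agree with the chosen parents on $S_1,\dots,S_j$. Thus $M_0=\alpha$. At step $j$, reveal $S_j$ and the values of all parents on it. Let $R_{ji}$ be the value that $M_j/M_{j-1}$ would take if $y_j=i$, and let $\bar R_j=\frac1q\sum_iR_{ji}$.

1. If $\bar R_j<1-\tau$, stop and fail.
2. Otherwise choose $y_j=i$ with probability $R_{ji}/(q\bar R_j)$. If now $M_j<\alpha(1-\tau)^j/100$, stop and fail.
3. After step $B$, fail if some coordinate lies in no block.

*Failures of the first kind.* Condition on a history that reaches step $j$. Then $M_{j-1}\ge e^{-L-L/r}/200\ge e^{-2L}$, because $L\ge11$. Apply Lemma 2 on the unassigned coordinates with $\theta=1/(2L)$. It gives $\mathbb ER_{ji}^r\le M_{j-1}^{-\theta}\le e$. By Markov's and Jensen's inequalities, except with probability $1/(200B)$ over $S_j$,

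$$\mathbb E[R_{ji}^2\mid S_j]\le(600B)^{2/r}.$$

Given $S_j$, the $R_{ji}$ are independent, nonnegative and have mean 1. A Chernoff bound using $e^{-x}\le1-x+x^2/2$ for $x\ge0$ then gives

$$\Pr(\bar R_j<1-\tau\mid S_j)\le\exp\Big(-\frac{q\tau^2}{2(600B)^{2/r}}\Big)\le\frac1{200B}.$$

Summing over $j$, these failures have probability at most $0.01$.

*Failures of the second kind.* When $\bar R_j\ge1-\tau$, the expectation of $1/R_{jy_j}$ over $y_j$ is at most $1/\bar R_j\le1/(1-\tau)$. Consider $\alpha(1-\tau)^j/M_j$, set to zero after a failure of the first kind and frozen after one of the second. This is a nonnegative supermartingale starting at 1, so it exceeds 100 with probability at most $0.01$.

*Failures of the third kind.* These have probability at most $n(1-p)^B\le0.01$.

The total failure probability is at most $0.03$. By Markov's inequality, with probability at least $0.94$ the blocks and parents are such that the process succeeds with conditional probability at least $1/2$. Fix such blocks and parents.

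If the process succeeds with outcome $y$, then every coordinate is assigned and $M_B>0$. Hence $M_B=1$ and $\mathrm{child}(y)\in A'$. The probability of this particular outcome is

$$\prod_{j=1}^B\frac{R_{jy_j}}{q\bar R_j}=\frac{1}{\alpha q^B\prod_j\bar R_j}\le\frac{e^{L/r}}{\alpha q^B}.$$

So there are at least $\alpha e^{-L/r}q^B/2$ successful outcomes. ∎

**Theorem 2** (*the recombined grid meets every set of probability $\gamma$*).

*Proof.* Digit $i$ of $G(y)$ depends only on the $y_j$, if any, for which $h(i)\in S_j$. So $G$ is a grid. Each of $B/L$, $1/\tau$, $(600B)^{2/r}$ and $\ln(200B)$ is $e^{O(\sqrt{\ln L})}$, which bounds $Bq$. For the density, apply Lemma 3 to $A$ and then Lemma 4 to $\mathrm{tie}^{-1}(A)$. ∎

**Theorem 3** (*the guarantee of REFIT and its optimality*).

*Proof.* Let $A=\{a:U_a\ge OPT^\gamma\}$ and consider one round. The grid fails the conclusion of Theorem 2 with probability at most $0.08$. Otherwise, the candidates miss $A$ with probability at most $e^{-4}<0.02$. FIT fails to be clean with probability at most $0.01$. If none of these events occurs, then $U_{a_i}\ge OPT^\gamma-\epsilon/2$. All $J$ rounds fail with probability at most $0.11^J\le\delta/2$.

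By Hoeffding's inequality, with probability at least $1-\delta/2$ the average probe of each finalist lies in $[U_{a_i}-3\epsilon/8,\ U_{a_i}+\epsilon/8]$. The final comparison then loses at most $\epsilon/2$, which proves correctness. The cost follows from $D\le(Bq)^k$ and $\ln N=O(L)$.

For the last claim, the upper bound is the better of REFIT and Theorem 1(a). For the lower bound, consider problems that depend only on the first $\min\{d,\lfloor\log_s(1/\gamma)\rfloor\}$ digits. Their maximizers have probability at least $\gamma$, so $OPT^\gamma=\max_aU_a$, and Theorem 1(b) applies. ∎

## B Proof of the Lower Bound

Auxiliary notation in this appendix is local to it. We first prove a lower bound for Gaussian observations and then transfer it to runtimes. A *Gaussian query* at $a$ returns $\Delta H(a)$ plus independent standard normal noise.

**Lemma 5.** *There are constants $c_0>0$ and $H_0\ge1$ such that for every large enough $d$ there is a random polynomial $H$ of degree at most $k$ in $d$ bits with the following properties.*

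*(i) With probability at least $0.99$, $\max|H|\le H_0$.*

*(ii) For every $\Delta>0$, an algorithm that makes $m\le c_0d^{k+1}/\Delta^2$ Gaussian queries returns an $a$ with $H(a)\ge\max H-1/4$ with probability at most $0.6$.*

*Proof.* We may assume the algorithm is deterministic.

For $k=1$ we use the standard argument. Take $H(x)=\langle x,v\rangle/d$ on $\{\pm1\}^d$, with $v$ uniform. Flipping $v_i$ changes the law of the transcript by KL divergence $2m\Delta^2/d^2$, and hence by total variation at most $\sqrt{c_0}$. So the expected fraction of correct output signs is at most $(1+\sqrt{c_0})/2$. Success requires a fraction of $7/8$, and Markov's inequality gives (ii) with $c_0=1/400$.

Now let $k\ge2$ and put $\lambda=e^32^{k+1}k$. Choose a constant $R\le1/2$, the reciprocal of an integer, such that

$$R\ln2+\mathrm{ent}(R)<\frac1{128\lambda},\tag{2}$$

where $\mathrm{ent}$ is binary entropy in nats. Let $n$ be the largest multiple of $k/R$ that is at most $d/3$. Set

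$$b=\frac nk,\qquad p=\Big\lfloor\frac{R^3n}{7200k}\Big\rfloor,\qquad\sigma^2=\frac\lambda n.$$

Then $p=\Theta(d)$ and $p\sigma^2<1/4$.

*Step 1: a sparse code.* We use the usual counting argument for sparse parity checks (compare Gallager, 1962). Choose $n$ independent uniform triples $e_i\in[Rn]^3$. Consider the linear forms $\sum_{l\in e_i}z_l$ over $\mathbb F_2$, with entries counted with multiplicity. A set of $j$ forms sums to zero only if its $3j$ entries can be split into equal pairs. So for $1\le j\le R^3n/3600$, the expected number of such sets is at most

$$\binom nj\Big(\frac{3j}{Rn}\Big)^{3j/2}\le\big(15R^{-3/2}\sqrt{j/n}\big)^j\le4^{-j}.$$

These bounds sum to less than 1, so we can fix triples for which any $2kp$ forms are linearly independent. Define the codeword $v(z)\in\{\pm1\}^n$ by $v(z)_i=(-1)^{\sum_{l\in e_i}z_l}$. Let $v=v(z^*)$ for uniform $z^*\in\{0,1\}^{Rn}$. Any $2kp$ coordinates of $v$ are independent uniform signs.

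*Step 2: the polynomial.* The variables are $x\in\{\pm1\}^n$, $z\in\{0,1\}^{Rn}$ and $w\in\{0,1\}^n$, at most $d$ bits in all. Define the quadratic penalty

$$g(x,z,w)=\frac1n\sum_{i=1}^n\Big(\sum_{l\in e_i}z_l-\frac{1-x_i}2-2w_i\Big)^2\in[0,9].$$

It is at least the fraction of coordinates on which $x$ and $v(z)$ differ. If $x=v(z)$, it vanishes for a suitable $w$.

Split $x$ into $k$ pieces of length $b$, and let $\phi(x)=b^{-k/2}x^{(1)}\otimes\dots\otimes x^{(k)}$. This is a unit vector in $\mathbb R^{b^k}$. Let $\Gamma$ be a standard Gaussian vector independent of $v$, put $W(x)=\sigma\langle\phi(x),\Gamma\rangle$, and define

$$H(x,z,w)=\langle\phi(x),\phi(v)\rangle+W(x)-\frac{\sqrt{2\lambda}}R\,g(x,z,w).$$

For each $x$, we have $\Pr(|W(x)|>1/8)\le2e^{-n/(128\lambda)}$ and $\Pr(|W(x)|>\sqrt{2\lambda})\le2e^{-n}$. At most $2^{Rn}e^{n\,\mathrm{ent}(R)}$ strings lie within Hamming distance $Rn$ of a codeword. By (2) and a union bound, with probability $1-o(1)$ we have $|W|\le1/8$ on all those strings and $|W|\le\sqrt{2\lambda}$ everywhere.

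On this event $|H|$ is bounded by a constant, which proves (i). Also $\max H\ge7/8$, as witnessed at $x=v$. Since $g\ge R$ whenever $x$ is farther than $Rn$ from every codeword, $H\le\langle\phi(x),\phi(v)\rangle+1/8$ everywhere. So on this event, success requires the output $\hat x$ to satisfy

$$\langle\phi(\hat x),\phi(v)\rangle\ge1/2.\tag{3}$$

*Step 3: a matrix of small trace sees few codewords.* We claim that for every fixed matrix $0\preceq\Pi\preceq I$ with $\operatorname{tr}\Pi\le2pb^{k-1}$,

$$\Pr_v\big(\phi(v)^\top\Pi\phi(v)>p\sigma^2\big)\le e^{-2p}.\tag{4}$$

First let $\xi\in\{\pm1\}^b$ be uniform, $0\preceq Q\preceq I$ and $0\le t\le b/4$. With $\Gamma'$ standard Gaussian in $\mathbb R^b$,

$$\begin{aligned}
\mathbb Ee^{t\xi^\top Q\xi/b}&=\mathbb Ee^{\sqrt{2t/b}\,\langle Q^{1/2}\Gamma',\xi\rangle}&&\text{(Gaussian integral)}\\
&\le\mathbb Ee^{t\Gamma'^\top Q\Gamma'/b}&&(\cosh x\le e^{x^2/2})\\
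&=\det(I-2tQ/b)^{-1/2}&&\text{(Gaussian integral)}\\
&\le e^{2t\operatorname{tr}Q/b}&&(2t/b\le1/2).
\end{aligned}$$

Let $Y(x)=\phi(x)^\top\Pi\phi(x)$ with $x$ uniform, and apply this bound to one piece of $x$ at a time. Each application doubles $t$ and replaces the matrix by $1/b$ times its partial trace over that piece, which again lies between $0$ and $I$. Starting from $t=b/2^{k+1}$, we obtain

$$\mathbb Ee^{tY(x)}\le\exp\big(2^kt\operatorname{tr}\Pi/b^k\big)\le e^p.$$

Hence $\mathbb EY(x)^p\le p!\,t^{-p}e^p\le(ep/t)^p$. The polynomial $Y^p$ has degree at most $2kp$, so $Y(v)^p$ has the same expectation. Since $p\sigma^2=e^3p/t$, Markov's inequality gives (4).

*Step 4: change of measure.* We truncate a likelihood ratio, an idea also used for spiked matrices by Simchowitz et al. (2018). Subtract the known penalty from each response. A query then returns $\langle\phi(x),\vartheta\rangle$ plus noise, where $\vartheta\sim N(\mu,\beta^2I)$, $\beta=\Delta\sigma$ and $\mu=\Delta\phi(v)$. Write $\mathbb P_\mu$ for the law of the transcript when the mean is $\mu$.

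Let $F_j$ have the first $j$ query vectors $\phi(x)$ as its rows, and let $o_j$ be the vector of responses. Put

$$\Sigma_j=I+\beta^2F_jF_j^\top,\qquad\Pi_j=\beta^2F_j^\top\Sigma_j^{-1}F_j=I-(I+\beta^2F_j^\top F_j)^{-1}.$$

Then $0=\Pi_0\preceq\Pi_1\preceq\dots\preceq I$ and $\operatorname{tr}\Pi_m\le\beta^2m$. Because $2pb^{k-1}/\sigma^2=\Theta(d^{k+1})$, a small enough $c_0$ ensures $\operatorname{tr}\Pi_m\le2pb^{k-1}$.

The responses determine the queries. So we can integrate out $\vartheta$ for each fixed response sequence, and find that the likelihood ratio of $\mathbb P_\mu$ to $\mathbb P_0$ after $j$ queries is

$$Z_j(\mu)=\exp\Big(\mu^\top F_j^\top\Sigma_j^{-1}o_j-\frac{\mu^\top\Pi_j\mu}{2\beta^2}\Big).$$

Fix $v$, and let $\tau$ be the last $j\le m$ with $\phi(v)^\top\Pi_j\phi(v)\le p\sigma^2$. This is a stopping time, because the $\Pi_j$ increase and $\Pi_{j+1}$ is determined by the first $j$ responses. For $\mu=\Delta\phi(v)$,

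$$Z_\tau(\mu)^2=Z_\tau(2\mu)\exp\big(\phi(v)^\top\Pi_\tau\phi(v)/\sigma^2\big)\le e^pZ_\tau(2\mu).$$

The process $Z_j(2\mu)$ is a $\mathbb P_0$-martingale of mean 1, so $\mathbb E_0Z_\tau(\mu)^2\le e^p$.

Let $E_v$ be the event that $\tau<m$ or (3) holds. It is determined by time $\tau$, so Cauchy–Schwarz gives

$$\mathbb P_{\Delta\phi(v)}(E_v)\le\sqrt{e^p\,\mathbb P_0(E_v)}.$$

Under $\mathbb P_0$, the transcript is independent of $v$. Apply (4) to $\Pi_m$, and to $\phi(\hat x)\phi(\hat x)^\top$ using $p\sigma^2<1/4$. This gives $\mathbb E_v\mathbb P_0(E_v)\le2e^{-2p}$. By Jensen's inequality, (3) holds in the planted problem with probability at most $\sqrt{2e^{-p}}=o(1)$. This proves (ii). ∎

**Theorem 1(b)** (*the lower bound for runtimes*).

*Proof.* Fix $0<t_1<t_2$ with $u_0=u(t_1)-u(t_2)>0$. Read digit $a_i$ as the bit $\mathbf 1[a_i\ne0]$. Put $\Delta=4\epsilon/u_0$ and $\epsilon_0=u_0/(16H_0)$.

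When $\max|H|\le H_0$, we have $|\Delta H|\le1/4$. Let configuration $a$ take time $t_1$ with probability $1/2+\Delta H(a)$, and time $t_2$ otherwise. Then $U_a$ is a constant plus $4\epsilon H(a)$. So $U$ has order $k$, and $a$ is $\epsilon$-optimal exactly when $H(a)\ge\max H-1/4$. Runs with captime below $t_1$ reveal nothing. Call the other runs *long*; each costs at least $t_1$.

We simulate long runs using a theorem of Nacu and Peres (2005). It states that if $I\subset(0,1)$ is a closed interval and $f:I\to(0,1)$ is real analytic, then tosses of a coin of unknown bias $\pi\in I$ can be converted into a bit of bias exactly $f(\pi)$. For each $\pi$, the number of tosses has exponential tails.

The expected number of tosses is in fact bounded on $I$. Moving from $\pi$ to $\pi'$ multiplies the probability of needing more than $j$ tosses by at most $\max\{\pi'/\pi,(1-\pi')/(1-\pi)\}^j$. So the expectation is locally bounded, and $I$ is compact.

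The sign of a Gaussian query is a coin of bias $\Phi(\Delta H(a))$, where $\Phi$ is the normal CDF. Take $I=[\Phi(-1/4),\Phi(1/4)]$ and $f=1/2+\Phi^{-1}$. Then each long run can be simulated exactly with at most $C_0$ expected queries, for an absolute constant $C_0$.

Suppose a correct procedure always makes at most $c_0d^{k+1}/(100C_0\Delta^2)$ long runs in expectation. Simulate it, stopping if it would exceed $c_0d^{k+1}/\Delta^2$ queries. By Lemma 5(i) and Markov's inequality, the simulation succeeds with probability at least $0.99(2/3-0.01)>0.6$. This contradicts Lemma 5(ii). ∎

## C Proofs for Approximate Order

Norms in this appendix are taken under the uniform distribution. We need a moment comparison that is standard for bits, and we include its extension to digits.

**Lemma 6.** *Let $C_1=(k+1)(\sqrt2ks)^k$. If $Q$ has order $k$ on $\mathbb Z_s^n$ and $2\le t\le t'$, then $\|Q\|_{t'}\le C_1(t'/t)^{k/2}\|Q\|_t$.*

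*Proof.* Let $\xi$ be a uniform sign. Bonami's two-point inequality states that $\|a+\lambda b\xi\|_{t'}\le\|a+b\xi\|_t$ for real $a,b$ and $0\le\lambda\le\sqrt{(t-1)/(t'-1)}$ (O'Donnell, 2014, Chapter 10).

Let $g$ have mean zero on $\mathbb Z_s$, with $M=\max|g|=|g(j_0)|>0$. For $0\le\rho\le\rho_0=s^{-1}\sqrt{t/(2t')}$,

$$\|a+\rho g\|_{t'}\le\|a+\rho M\xi\|_{t'}\le\|a+M\xi/s\|_t\le\|a+g\|_t.$$

The first step is Jensen's inequality under a coupling with $\mathbb E[\xi\mid x]=g(x)/M$. The second is Bonami's inequality. The third is Jensen's inequality under a coupling with $\mathbb E[\xi\mid x]=\mathbf 1[x=j_0]-1/s$, for which $\mathbb E[g\mid\xi]=\xi g(j_0)/s$.

Let $T_\rho$ be the operator that averages over resampling each digit independently with probability $1-\rho$. The one-digit inequality tensorizes (O'Donnell, 2014, Chapter 10), giving $\|T_\rho Q\|_{t'}\le\|Q\|_t$ for $0\le\rho\le\rho_0$.

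Finally, $T_\rho Q$ is a polynomial of degree at most $k$ in $\rho$. Lagrange interpolation at $0,\rho_0/k,\dots,\rho_0$ writes $Q=T_1Q$ as a combination of $k+1$ such functions, with coefficients of magnitude at most $(k/\rho_0)^k$. ∎

**Theorem 4(a)** (*the upper bound under model error*).

*Proof.* Put $\zeta'=\max\{\zeta,\epsilon L^{-k/2}\}$ and $t=L(800C_1\zeta'/\epsilon)^{2/k}$. Then $t\ge2$ and $t=O(1+L(\zeta/\epsilon)^{2/k})$. It therefore suffices to use $L^{3k+1}\epsilon^{-2}e^{O(t)}$ runs.

If $t>L$, sample $\lceil4e^L\rceil$ configurations, estimate all their utilities to within $\epsilon/4$ with probability $0.99$, and return the best. This takes $O(Le^L/\epsilon^2)$ probes and succeeds with probability at least $0.97$.

Now suppose $t\le L$, so that $\zeta'\le\epsilon/800$. Tie the digits as in Lemma 3, and view $U$ and its order-$k$ approximation $P$ as functions on $\mathbb Z_s^n$. For every $Q$ of order $k$, the Paley–Zygmund inequality applied to $|Q|^t$, together with Lemma 6, gives

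$$\Pr\big(|Q|\ge\|Q\|_t/2\big)\ge\pi_0,\qquad\pi_0=\tfrac12(C_12^{k/2})^{-2t}.$$

Each of these events is a union of two halfspaces in a fixed feature space of dimension $O(n^k)$. Their class thus has VC dimension $V=O(n^k)$. With probability $0.99$, a uniform sample of size $O(V\pi_0^{-1}\ln(1/\pi_0))$ meets every set of probability at least $\pi_0$ in such a class (Blumer et al., 1989). Draw a sample of this size, which is $M=L^{2k}e^{O(t)}$.

Estimate $U$ at each sample point by averaging $O(\zeta'^{-2}\ln M)$ probes with $\eta=\zeta'/2$. With probability $0.99$, all estimates are accurate to within $\zeta'$. In total this takes $L^{3k+1}\epsilon^{-2}e^{O(t)}$ runs.

By linear programming, find $\widehat P$ of order $k$ within $2\zeta'$ of every estimate. When the estimates are accurate, $P$ itself is feasible, and $Q=\widehat P-P$ has $|Q|\le4\zeta'$ on the sample. Since the sample meets $\{|Q|\ge\|Q\|_t/2\}$, we get $\|Q\|_t\le8\zeta'$. By Lemma 6,

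$$\|Q\|_L\le8C_1\zeta'(L/t)^{k/2}=\epsilon/100.$$

Draw $\lceil8e^L\rceil$ fresh uniform candidates from $\mathbb Z_s^n$, and return the tied configuration with largest $\widehat P$. By Markov's inequality, each candidate has $|Q|>e^2\epsilon/100$ with probability at most $e^{-2L}$. So with probability at least $0.99$, all candidates satisfy $|\widehat P-U|\le\epsilon/4$. By Lemma 3, with probability at least $0.96$ some candidate has utility at least $OPT^\gamma$. The total failure probability is at most $0.07$. ∎

**Theorem 4(b)** (*the lower bound under model error*).

*Proof.* We use the needle-in-a-haystack argument of Du et al. (2020) and Lattimore et al. (2020). Read the first $n=\lfloor\log_s(1/\gamma)\rfloor$ digits as signs $x$, and draw $v\in\{\pm1\}^n$ uniformly. Let $H(x)=(\langle x,v\rangle/n)^k$ when this has magnitude greater than $\zeta/(2\epsilon)$, and let $H(x)=0$ otherwise.

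Use the two runtimes of Appendix B with $\Delta=2\epsilon/u_0$. Then $U$ is a constant plus $2\epsilon H$, so it is within $\zeta$ of order $k$. Also $OPT^\gamma=\max U$, so every $(\epsilon,\gamma)$-optimal configuration has $H\ne0$. For fixed $x$, Hoeffding's inequality gives

$$\Pr_v(H(x)\ne0)\le\pi_1,\qquad\pi_1=2\exp\Big(-\frac n2\Big(\frac\zeta{2\epsilon}\Big)^{2/k}\Big).$$

Suppose a correct procedure makes at most $M$ expected runs on every such problem. By Markov's inequality, it succeeds within $6M$ runs with probability at least $1/2$.

Couple it with its execution on the problem $H\equiv0$, which is independent of $v$. The two executions agree until a configuration with $H\ne0$ is run. So success within $6M$ runs requires $H\ne0$ at one of the first $6M$ runs of the second execution, or at its output. Hence $(6M+1)\pi_1\ge1/2$. Since $n\ge\frac12\log_s(1/\gamma)$, the stated bound follows. ∎
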